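# Polylogarithmic Φ-Regret in Games under Arbitrary Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Φ-regret compares a learner with a class Φ of rules for modifying its actions, and it governs convergence to many kinds of correlated equilibrium. Players who learn against each other can have far less than $\sqrt T$ regret, but existing results cover only special deviation classes. The usual analysis needs the fixed points played by the learner to be *stable*, which can fail already for two deviations. We remove this requirement. Adapting the function-value optimism of Xie, Zhao and Zhou (2024), we apply the prediction after the fixed point has been computed. This gives an optimal gradient-variation bound for arbitrary finite deviation classes. We then show that the same correction pays for averaging outdated fixed points, which makes every player's losses predictable to high accuracy. The resulting uncoupled dynamics have individual Φ-regret $O(n^2\log^3T\log|\Phi|)$ in every $n$-player game with bounded losses, with no assumption on the action sets or on the finite class Φ. The previous bound in this generality was $O(\sqrt{T\log|\Phi|})$. As applications, we obtain fast convergence to Φ-equilibria in non-concave games, and polynomial-time dynamics with polylogarithmic linear and low-degree swap regret on arbitrary convex bodies.

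## 1 Introduction

We study online learning against a class of deviations [Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007]. Let $\mathcal A$ be an action set and Φ a set of maps from $\mathcal A$ to itself. In round $t\in[T]$, the learner chooses a distribution $x_t$ on $\mathcal A$ and then observes a loss $f_t:\mathcal A\to[0,1]$. Its *Φ-regret* is

$$
\mathrm{Reg}_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T r_t(\phi),\qquad r_t(\phi)=\mathbb E_{a\sim x_t}\big[f_t(a)-f_t(\phi(a))\big]. \tag{1}
$$

Constant maps give external regret, all maps give swap regret, and the affine self-maps of a convex set give linear swap regret. If every player of a repeated game has Φ-regret at most $\varepsilon T$, their average play is an $\varepsilon$-approximate Φ-equilibrium. Against an adversary, regret $O(\sqrt{T\log|\Phi|})$ is attainable for every finite Φ [Cai et al., 2024]. Linear swap regret $\mathrm{poly}(d)\sqrt T$ is efficiently attainable on convex bodies in $\mathbb R^d$ [Daskalakis et al., 2025].

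Much better bounds are possible when the losses come from other learners. In finite games, external regret can be polylogarithmic in $T$ [Daskalakis et al., 2021] and even bounded [Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026]. For stronger deviations, progress has come one class at a time. Polylogarithmic bounds are known for swap regret in normal-form games [Anagnostides et al., 2022a,b] and for trigger regret in extensive-form games [Anagnostides et al., 2023]. Pollatos and Marchesi [2026] recently went below $\sqrt T$ for linear swap regret in polyhedral games. For a general finite class, we know of no $o(\sqrt T)$ bound independent of the action sets, and we know of none for linear swap regret on general convex bodies. This leaves open *whether near-constant regret in games needs any structure in the deviations at all.*

We show that it does not. The obstacle is that a Φ-regret learner has two layers. A meta-algorithm weights the deviations, and the learner plays a fixed point of the weighted deviation. A small change in the weights can move this fixed point far, which defeats the standard analysis by cancellation of movement terms.

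Xie et al. [2024] met a related obstacle in universal online learning under generalized smoothness, where the movement of their base-learners could not be cancelled. Their meta-algorithm evaluates the *previous loss function at the current decisions*. Its prediction error then depends only on how the function changes, however much the decisions move. They also observe that a potential-based meta-algorithm accepts heterogeneous inputs, provided that their weighted average is nonpositive.

We carry both ideas to Φ-regret. We treat the atoms of the fixed point as base-learners and reweight them by their predicted losses. Stationarity implies that this *tilt* makes the weighted instantaneous regret negative, up to the prediction error. This has three consequences.

- For every finite Φ, we obtain regret $O(\sqrt{\bar V_T\log|\Phi|}+\log|\Phi|)$, where $\bar V_T$ is the squared variation of the losses (Theorem 1). Neither convexity nor smoothness is needed.
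- The negative term also pays for using outdated fixed points. Players can therefore smooth their fixed points over time, and their losses become almost exactly predictable. This yields our main result, individual Φ-regret $O(n^2\log^3T\log|\Phi|)$ in self-play (Theorem 3).
- The meta-algorithm can discard weight at no cost. This gives a polynomial-time algorithm with linear swap regret $\widetilde O(n^2d^2)$ on any convex body with a membership oracle, and an analogous bound for low-degree deviations (Theorem 4).

Section 2 introduces the tilt, Section 3 treats self-play, and Section 4 gives the applications. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Gradient-Variation Φ-Regret under Arbitrary Deviations

This section concerns one learner facing arbitrary losses. We fix notation, describe the tilt, and derive a variation bound.

### 2.1 Problem Setup: Deviations and Stationarity

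All distributions on actions are finitely supported. We write $g(x)=\mathbb E_{a\sim x}g(a)$ and $\operatorname{osc}(g)=\sup g-\inf g$. Finite classes have $|\Phi|\ge2$, the horizon $T\ge2$ is known, and $f_t=0$ for $t\le0$. When Φ is infinite, we assume that $\phi\mapsto f_t(\phi(a))$ is measurable. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

**Definition 1 (stationarity).** Let $q$ be a distribution on Φ. A distribution $z$ on $\mathcal A$ is *$\gamma$-stationary for $q$ on $f$* if

$$
\big|\mathbb E_{a\sim z,\ \phi\sim q}[g(a)-g(\phi(a))]\big|\le\gamma\qquad\text{for both } g=f \text{ and } g=f^2 .
$$

For finite Φ, such a $z$ can be found without knowing $f$. Start from any action $a_0$, and set $a_h=\phi_h(a_{h-1})$ with independent $\phi_h\sim q$. Let $z$ be the average of the laws of $a_0,\dots,a_{T-1}$. The expectation above telescopes, so $z$ is $(1/T)$-stationary on every $f:\mathcal A\to[0,1]$. This construction is standard [Zhang et al., 2024; Cai et al., 2024], and we use it until Section 4, which addresses computation. On a finite action set, an exact stationary distribution can be used instead.

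### 2.2 Algorithmic Framework

The classical reduction [Blum and Mansour, 2007; Gordon et al., 2008] maintains $q_t(\phi)\propto\exp(\eta\sum_{s<t}r_s(\phi))$ and plays a stationary distribution $z_t$ for $q_t$. We keep these weights and change the distribution played. Given a prediction $\hat f_t$ of the next loss, we play

$$
x_t(a)=z_t(a)\big(1+\theta\, m_t(a)\big),\qquad m_t(a)=\hat f_t(z_t)-\hat f_t(a). \tag{2}
$$

This is a probability distribution whenever $\theta\operatorname{osc}(\hat f_t)\le1$. For $\hat f_t=f_{t-1}$, the function $m_t$ is the optimism of Xie et al. [2024], with the atoms of $z_t$ in place of the base-learners' decisions. It does not involve $z_{t-1}$.

### 2.3 Gradient-Variation Regret for Finite Deviation Classes

To see the effect of the tilt, suppose that $z$ is exactly stationary and that the prediction is exact. Draw $a\sim z$ and $\phi\sim q$, and let $v=f(a)-f(\phi(a))$. Since $a$ and $\phi(a)$ have the same law,

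$$
\mathbb E[v]=0\qquad\text{and}\qquad \mathbb E[f(a)v]=\tfrac12\mathbb E[v^2].
$$

The tilt therefore changes the weighted regret from $0$ to $-\frac\theta2\mathbb E[v^2]$. The next lemma allows errors in both stationarity and prediction.

**Lemma 1 (tilting).** *Let $f:\mathcal A\to[0,1]$, and let $z$ be $\gamma$-stationary for $q$ on $f$. Let $\theta\in(0,1]$ and $\theta\operatorname{osc}(\hat f)\le1$. Suppose that $\omega=c-\theta\hat f$ takes values in $[0,2]$, where $c$ is a constant. Then, for $a\sim z$, $\phi\sim q$ and $v=f(a)-f(\phi(a))$,*

$$
\mathbb E[\omega(a)v]\le-\frac\theta4\mathbb E[v^2]+\frac\theta4\operatorname{osc}(f-\hat f)^2+5\gamma .
$$

The negative term absorbs the second-order term of exponential weights, leaving only the prediction error.

**Theorem 1.** *Let Φ be finite, and let $\bar V_T=\sum_{t=2}^T\operatorname{osc}(f_t-f_{t-1})^2$. The learner (2), with $\hat f_t=f_{t-1}$, $\eta=\theta/16$ and the halving schedule for $\theta$ in Appendix B.2, satisfies*

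$$
\mathrm{Reg}_T^\Phi\le O\Big(\sqrt{\bar V_T\log|\Phi|}+\log|\Phi|\Big).
$$

*If $\mathcal A$ is convex with diameter $D$ and the losses are differentiable, then $\bar V_T\le D^2V_T$, where $V_T=\sum_{t=2}^T\sup_a\|\nabla f_t(a)-\nabla f_{t-1}(a)\|_2^2$ is the gradient variation.*

The leading term is optimal in terms of $\bar V_T$ and $|\Phi|$. Indeed, scaling the lower bound for prediction with expert advice [Cesa-Bianchi and Lugosi, 2006] to losses in $[0,\delta]$ gives regret $\Omega(\delta\sqrt{T\log|\Phi|})$ with $\bar V_T\le4\delta^2T$. For swap regret on $m$ actions, the theorem gives $O(\sqrt{\bar V_T\,m\log m}+m\log m)$.

## 3 Self-Play under Arbitrary Deviations

Consider a game with $n\ge2$ players. Player $i$ has an arbitrary action set $\mathcal A_i$, a deviation class $\Phi_i$, and a loss $\ell_i:\prod_l\mathcal A_l\to[0,1]$. In round $t$, the players simultaneously choose distributions $x_{i,t}$. Player $i$ then observes only its expected loss function

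$$
f_{i,t}(a)=\sum_{a_{-i}}\ell_i(a,a_{-i})\prod_{l\ne i}x_{l,t}(a_l). \tag{3}
$$

This is the usual feedback for fast rates in games. The players know $n$ and $T$, but no player knows any $\ell_i$ in advance. We omit the player index when it is clear.

### 3.1 Reviewing Related Work and Techniques

The approach of Syrgkanis et al. [2015] rests on inequalities of the form

$$
\mathrm{Reg}_T\lesssim\frac1\eta+\eta\sum_t\|f_t-f_{t-1}\|_\infty^2-\frac1\eta\sum_t\|x_t-x_{t-1}\|_1^2 .
$$

One player's positive term is controlled by the movement of the others, and is cancelled by their negative terms. For Φ-regret, an optimistic meta-algorithm supplies a negative term in $q_t-q_{t-1}$, whereas the other players are affected by $z_t-z_{t-1}$. For swap regret, the Markov chain tree theorem relates the two at a cost polynomial in the number of actions [Chen and Peng, 2020; Anagnostides et al., 2022b].

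No such relation holds in terms of $|\Phi|$. Take $\mathcal A=\{1,\dots,m\}$ with $m\ge4$ even. Let Φ consist of a step to the left and a step to the right, each clipped at the boundary. If the right step has weight $p$, the stationary distribution is proportional to $(p/(1-p))^a$. Changing $p$ from $\frac12-\frac1m$ to $\frac12+\frac1m$ moves it by more than $3/4$ in total variation.

### 3.2 Key Challenges and Main Ideas

Theorem 1 protects a player from its own instability. It does not protect the other players, whose variation may still be linear in $T$.

Our first step is to replace $z_t$ in (2) by a smooth average of recent fixed points. Whatever the fixed points do, this average has small derivatives of high order. We show that the losses inherit this property when the tilt is weak, so that polynomial extrapolation predicts them accurately. Their variation $\bar V_T$ need not be small.

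Averaging creates a second difficulty: an old $z_s$ is stationary for $q_s$, while the potential is now governed by $q_t$. Over a window of length $B$, the resulting error is about $\eta B$ times the second moment of the instantaneous regrets. Lemma 1 supplies a negative multiple $\theta$ of the same moment. It does so *separately for each $z_s$*, because the constant $c$ in the lemma is free. Choosing $\eta$ of order $\theta/B$ therefore pays for the delay.

### 3.3 A Meta-Algorithm with Outdated Fixed Points

Algorithm 1 implements this plan. Its last line accepts any input that is at most the true instantaneous regret, including $-\infty$. This is our version of the heterogeneous inputs of Xie et al. [2024], and Section 4.2 relies on it.

> **Algorithm 1: Tilted Average of Fixed Points**
>
> **Input:** a prior $\pi$ on Φ, a tilt $\theta\in(0,1]$, and a probability vector $(\kappa_0,\dots,\kappa_{B-1})$.
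>
> **Initialization:** set $w_1\equiv1$ and $\eta=\theta/(96B)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $W_t=\int w_t\,d\pi$ and $q_t=w_t\pi/W_t$. Compute an approximately stationary $z_t$ for $q_t$.
> 2. Set $y_t=\sum_{j=0}^{B-1}\kappa_jz_{t-j}$, where $z_s=z_1$ for $s\le0$.
> 3. Form a prediction $\hat f_t$ and play $x_t(a)=y_t(a)\big(1+\theta(\hat f_t(y_t)-\hat f_t(a))\big)$.
> 4. Observe $f_t$. Choose a measurable $w_{t+1}$ with $0\le w_{t+1}\le w_te^{\eta r_t}$ and $W_{t+1}>0$. By default, $w_{t+1}=w_te^{\eta r_t}$.

**Theorem 2.** *Suppose that $\theta\operatorname{osc}(\hat f_t)\le1$ for all $t$, and that each $z_s$ is $\gamma$-stationary for $q_s$ on each of $f_1,\dots,f_T$. Let $\delta_t=\operatorname{osc}(f_t-\hat f_t)$. Then, for every $T'\le T$, Algorithm 1 satisfies*

$$
\frac1\eta\ln W_{T'+1}\le\frac\theta4\sum_{t=1}^{T'}\delta_t^2+5\gamma T'. \tag{4}
$$

*In particular, for finite Φ with the uniform prior and the default update,*

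$$
\mathrm{Reg}_{T'}^\Phi\le\frac{96B\ln|\Phi|}{\theta}+\frac\theta4\sum_{t=1}^{T'}\delta_t^2+5\gamma T'. \tag{5}
$$

The window length multiplies only the first term of (5). A polylogarithmic window is therefore affordable if it makes the prediction errors negligible.

### 3.4 Overall Algorithm and Regret Guarantees

Every player uses the parameters

$$
k=\lceil\log_4T\rceil,\qquad \theta=\frac1{216n},\qquad b=8nk^2,\qquad B=(k+2)b. \tag{6}
$$

Let $\kappa(\cdot)$ be the density of a sum of $k+2$ independent uniform variables on $[0,b]$, which is a B-spline. Set $\kappa_j=\kappa(j)$. These weights sum to one by Lemma 4. The prediction extrapolates from $k$ past losses, taken at the lags $\lambda_j=1+j^2$:

$$
\hat f_t=\sum_{j=0}^{k-1}c_jf_{t-\lambda_j},\qquad c_j=\prod_{0\le l<k,\ l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}. \tag{7}
$$

Consecutive lags would give coefficients of total size $2^k-1$. Quadratic spacing keeps the total below 12 (Lemma 5), so the feedback through the tilt is a contraction.

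**Lemma 2 (predictability).** *Suppose that every player follows Lines 2–3 of Algorithm 1 with these choices. The distributions $z_{i,t}$ may be arbitrary. Then $\theta\operatorname{osc}(\hat f_{i,t})\le1$ and $\delta_{i,t}\le13$ in every round, and*

$$
\delta_{i,t}\le32\cdot2^{-k}\qquad\text{for all } t>k^2(k+1).
$$

Combining Lemma 2 with Theorem 2 gives our main result.

**Theorem 3.** *Consider any $n$-player game with losses in $[0,1]$ and any finite deviation classes $\Phi_1,\dots,\Phi_n$. Suppose that every player runs Algorithm 1 with the choices above, the uniform prior, the default update and $\gamma=1/T$. Then, for every player $i$ and every $T'\le T$,*

$$
\mathrm{Reg}_{T'}^{\Phi_i}\le O\big(n^2\log^3T\,\log|\Phi_i|\big).
$$

These dynamics are deterministic and uncoupled. The bound does not depend on the action sets or on the other players' deviation classes. For external regret in finite games, the specialized results cited in Section 1 have better dependence on $T$, as do those for normal-form swap regret. We claim no improvement in those two cases.

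**Remark 1 (adversarial losses).** A player can monitor its own Φ-regret and switch permanently to the learner of Theorem 1 once the bound of Theorem 3 is exceeded. The switch never occurs in self-play. Against arbitrary losses, the regret is at most one plus the sum of the two bounds.

## 4 Applications

We now turn to efficient implementations. We work in the real-number model, and count each oracle call or evaluation of an observed loss, deviation or feature map as one step. To keep the supports small, we replace the distribution of Section 2.1 by the empirical distribution of one trajectory. This needs a mild condition on the game.

**Assumption 1 (covering).** For each player $i$, the functions $\ell_i(\cdot,a_{-i})$ can be approximated within $1/(16T)$ in the supremum norm by a set of at most $N$ functions into $[0,1]$. The players know $N$, but need not know this set.

Only $\log N$ enters the running time, and $N$ does not enter the regret. In a finite game, we may take $\log N=\sum_l\log|\mathcal A_l|$. For Lipschitz losses on bounded Euclidean sets, $\log N$ is the total dimension times a logarithm. If each loss is affine in the player's own action in $\mathbb R^d$, the usual volume bound gives $N\le(48T)^{d+1}$.

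**Lemma 3 (one trajectory suffices).** *Under Assumption 1, let $\zeta\in(0,1)$ and $H=\lceil8T^2\ln(4nTN^2/\zeta)\rceil$. Draw $\phi_1,\dots,\phi_H$ independently from a distribution within total variation $1/(4T)$ of $q$. Fix $a_0$, set $a_h=\phi_h(a_{h-1})$, and let $z$ be the empirical distribution of $a_0,\dots,a_{H-1}$. With probability at least $1-\zeta/(nT)$, $z$ is $(1/T)$-stationary for $q$ on all functions of the form (3) simultaneously.*

### 4.1 Φ-Equilibria in Non-Concave Games

A distribution $\mu$ on action profiles is an *$\varepsilon$-approximate Φ-equilibrium* if

$$
\mathbb E_{a\sim\mu}\big[\ell_i(a)-\ell_i(\phi(a_i),a_{-i})\big]\le\varepsilon\qquad\text{for all } i \text{ and all } \phi\in\Phi_i .
$$

Cai et al. [2024] study this solution concept for games without concave utilities. For finite classes, their dynamics need $O(\varepsilon^{-2}\log|\Phi|)$ rounds, where $|\Phi|=\max_i|\Phi_i|$. With expected-loss feedback, the dependence on $\varepsilon$ improves quadratically.

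**Corollary 1.** *Under the dynamics of Theorem 3, the average play $\frac1T\sum_t\bigotimes_ix_{i,t}$ is an $\varepsilon$-approximate Φ-equilibrium for some $T=\widetilde O(n^2\varepsilon^{-1}\log|\Phi|)$. Under Assumption 1, an implementation in time $\mathrm{poly}(n,T,|\Phi|,\log(N/\zeta))$ has the same guarantee with probability at least $1-\zeta$.*

### 4.2 Linear and Low-Degree Swap Regret on Convex Bodies

Now let each player's action set be a convex body $\mathcal A\subset\mathbb R^d$ with a membership oracle. Let its loss be continuous and convex in its own action. Given features $\psi:\mathcal A\to\mathbb R^p$, consider all deviations that are linear in the features:

$$
\Phi=\{a\mapsto M\psi(a):M\in\mathcal M\},\qquad \mathcal M=\{M\in\mathbb R^{d\times p}:M\psi(a)\in\mathcal A\text{ for all }a\in\mathcal A\}.
$$

We assume known radii with $\mathbb B(\varrho)\subseteq\mathcal M\subseteq\mathbb B(\Lambda)$, where $\mathbb B(r)$ is the Frobenius ball of radius $r$ about the origin.

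Testing membership in $\mathcal M$ is intractable in general, so known efficient algorithms work with outer approximations of it [Daskalakis et al., 2025; Zhang et al., 2025]. Line 4 of Algorithm 1 lets us do the same. We start from the uniform prior on $\mathbb B(\Lambda)$, and give a matrix weight zero once it maps an action that we have played outside $\mathcal A$. The remaining weights are log-concave and can be sampled efficiently.

**Theorem 4.** *In this setting, under Assumption 1, there are uncoupled dynamics such that, with probability at least $1-\zeta$, every player has*

$$
\mathrm{Reg}_T^\Phi\le O\big(n^2\,dp\,\log^3T\,\log(T\Lambda/\varrho)\big).
$$

*Each player runs in time $\mathrm{poly}(n,T,d,p,\Lambda/\varrho,\log(N/\zeta))$. Here $d,p,\varrho,\Lambda$ are that player's own parameters.*

Call a game *multilinear* if each loss is affine in each player's action. Examples include extensive-form games in sequence form, games on Euclidean balls, and games on density matrices.

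**Corollary 2.** *Consider a multilinear game with losses in $[0,1]$. Suppose that each action set is a convex body in $\mathbb R^d$ with a membership oracle, lying between the balls of radii $1$ and $R$ about the origin. There are uncoupled dynamics that play one point per round, run in time $\mathrm{poly}(n,T,d,R,\log(1/\zeta))$, and with probability at least $1-\zeta$ give every player linear swap regret*

$$
O\big(n^2d^2\log^3T\,\log(TdR)\big).
$$

*For polynomial deviations of a fixed degree $s$, mixed strategies achieve regret $O_s\big(n^2d^{s+1}\log^3T\log(TdR)\big)$ in polynomial time.*

For general convex bodies, the earlier efficient algorithms for these deviations guarantee $\mathrm{poly}(d)\sqrt T$ regret [Daskalakis et al., 2025; Zhang et al., 2025; Anagnostides et al., 2026].

## 5 Conclusion

We have shown that polylogarithmic individual regret is attainable in every bounded game for every finite deviation class, and in polynomial time for linear and low-degree deviations on convex bodies. The argument never compares consecutive fixed points. Evaluating a predicted loss on the current fixed point produces a negative term, and that term pays for enough averaging to make the game predictable.

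We do not prove a lower bound in self-play, and the factor $n^2\log^3T$ may be far from optimal. In particular, it remains open whether the dependence on $T$ can be removed for arbitrary Φ, as it can for external regret.

## A Related Work

### A.1 Function-Value Optimism

Xie et al. [2024], building on Bai et al. [2022], predict the regret to base-learner $i$ by $f_{t-1}(\mathbf x_t)-f_{t-1}(\mathbf x_{t,i})$. They convert the resulting function variation to gradient variation by the mean value theorem. We take from their work this form of optimism, its use in decoupling two layers, and the freedom to modify the inputs of a potential-based meta-algorithm. Their application to games concerns external regret in two-player zero-sum games under generalized smoothness. They do not consider Φ-regret or general-sum games.

### A.2 Φ-Regret Minimization

The reduction to fixed points goes back to Blum and Mansour [2007], Stoltz and Lugosi [2007] and Gordon et al. [2008]. Approximate fixed points from trajectories appear in Zhang et al. [2024] and Cai et al. [2024]. Refining an outer approximation of an intractable deviation set is due to Daskalakis et al. [2025], and Zhang et al. [2025] extend it to low-dimensional nonlinear deviations.

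The closest fast rates are those of Anagnostides et al. [2023] and Pollatos and Marchesi [2026]. The former use fixed points given by suitable rational functions of polynomial degree. The latter treat linear deviations in polyhedral games. Theorem 3 assumes neither kind of structure.

### A.3 Prediction in Self-Play

Daskalakis et al. [2021] introduced high-order differences into the analysis of self-play, and Ha [2026] and Dagan et al. [2026] develop interpolation and approximation arguments of this kind. Liu et al. [2026] and Abbadi et al. [2026] use high-order predictions inside the algorithm. In those works, regularity in time comes from the learning rule itself. Here it is imposed by averaging fixed points that may have no regularity at all.

For constant deviations, the stationary distribution is $q_t$ itself, and (2) is a multiplicative form of optimism close to that of Soleymani and Piliouras [2026]. Contraction of a weak joint response is used by Piliouras et al. [2022]. The identity behind Lemma 1 is the classical formula for the Dirichlet form of a stationary Markov chain.

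## B Omitted Details for Section 2

### B.1 Proof of Lemma 1

Let $\delta=\operatorname{osc}(f-\hat f)$. Subtract the midpoint of its range from $f-\hat f$ to obtain a function $\xi$ with $|\xi|\le\delta/2$. Then

$$
\omega=c'-\theta f+\theta\xi
$$

for a constant $c'$. We have $\theta\delta\le\theta\operatorname{osc}(f)+\theta\operatorname{osc}(\hat f)\le2$, so $|c'|\le2+1+1=4$.

Stationarity gives $|\mathbb E[v]|\le\gamma$. Applied to the identity

$$
f(a)v=\tfrac12v^2+\tfrac12\big(f(a)^2-f(\phi(a))^2\big),
$$

it also gives $\mathbb E[f(a)v]\ge\frac12\mathbb E[v^2]-\frac\gamma2$. Finally, $\xi(a)v\le\frac\delta2|v|\le\frac14(\delta^2+v^2)$. Therefore

$$
\mathbb E[\omega(a)v]\le4\gamma-\frac\theta2\mathbb E[v^2]+\frac{\theta\gamma}2+\frac\theta4\big(\delta^2+\mathbb E[v^2]\big),
$$

which implies the claim. ∎

### B.2 Proof of Theorem 1

First fix $\theta\in(0,1]$. Let $L=\ln|\Phi|$, $\delta_t=\operatorname{osc}(f_t-f_{t-1})\le2$, and $W_t=|\Phi|^{-1}\sum_\phi\exp(\eta\sum_{s<t}r_s(\phi))$. Write $v_t(a,\phi)=f_t(a)-f_t(\phi(a))$.

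Since $0\le1+\theta m_t\le2$, Jensen's inequality gives $r_t(\phi)^2\le4\,\mathbb E_{a\sim z_t}v_t(a,\phi)^2$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and then Lemma 1 with $\gamma=1/T$:

$$
\frac1\eta\ln\frac{W_{t+1}}{W_t}\le\mathbb E_{q_t}[r_t]+\eta\,\mathbb E_{q_t}[r_t^2]\le\Big(4\eta-\frac\theta4\Big)\mathbb E_{z_t,q_t}[v_t^2]+\frac\theta4\delta_t^2+\frac5T .
$$

The first term vanishes for $\eta=\theta/16$. Hence a run on an interval $I$, started from uniform weights, has regret at most

$$
\frac{16L}\theta+\frac\theta4\sum_{t\in I}\delta_t^2+\frac{5|I|}T .
$$

We run epochs $j=0,1,\dots$, resetting the weights each time. Epoch $j$ uses $\theta=2^{-j}$. It ends after the round in which its sum of $\delta_t^2$ first exceeds $4^jL$. That sum is then at most $4^jL+4$. Since $L\ge\ln2$, the regret of the epoch is at most $18\cdot2^jL+5|I|/T$.

Let $J$ be the last epoch. If $J\ge1$, then epoch $J-1$ was completed, so $4^{J-1}L\le\sum_t\delta_t^2\le1+\bar V_T$. Summing over the epochs gives

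$$
\mathrm{Reg}_T^\Phi\le36\cdot2^JL+5\le36L+72\sqrt{L(1+\bar V_T)}+5 .
$$

For the last assertion, apply the mean value theorem to $f_t-f_{t-1}$ on the segment between two actions. It gives $\delta_t\le D\sup_a\|\nabla f_t(a)-\nabla f_{t-1}(a)\|_2$. ∎

## C Omitted Details for Section 3

### C.1 Proof of Theorem 2

Write $\langle g\rangle=\int g\,d\pi$, and decompose the update as

$$
w_{t+1}=w_t+g_t-\nu_t,\qquad g_t=w_t(e^{\eta r_t}-1),\qquad \nu_t\ge0 .
$$

Here $\nu_t$ is the discarded weight. For $t\le0$, set $w_t=w_1$ and $r_t=g_t=\nu_t=0$. Since $|r_t|\le1$ and $\eta B\le1/96$,

$$
g_t\le w_t(\eta r_t+\eta^2r_t^2),\qquad |g_t|\le2\eta w_t|r_t|,\qquad w_\tau\le2w_s\ \text{ for } s\le\tau\le s+B. \tag{8}
$$

Let $\omega_t(a)=1+\theta(\hat f_t(y_t)-\hat f_t(a))\in[0,2]$. Split the regret according to the fixed point that generated it:

$$
r_t=\sum_{j}\kappa_jr_{t,j},\qquad r_{t,j}(\phi)=\mathbb E_{a\sim z_{t-j}}\big[\omega_t(a)\big(f_t(a)-f_t(\phi(a))\big)\big]\in[-2,2].
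$$

Define

$$
S_t=\langle w_tr_t^2\rangle,\qquad \mathcal E_t=\sum_j\kappa_j\langle w_{t-j}r_{t,j}^2\rangle,\qquad \epsilon_t=\frac\theta4\delta_t^2+5\gamma,\qquad \overline W_t=\max_{s\le t}W_s .
$$

Jensen's inequality and (8) give $S_t\le2\mathcal E_t$.

**The negative term.** Fix $t\ge1$ and $0\le j<B$, and put $s=t-j$. Apply Lemma 1 to $z_s,q_s,f_t$ and $\omega_t$, and multiply by $W_s$. Since $r_{t,j}(\phi)^2\le4\,\mathbb E_{a\sim z_s}(f_t(a)-f_t(\phi(a)))^2$, we obtain

$$
\langle w_sr_{t,j}\rangle\le-\frac\theta{16}\langle w_sr_{t,j}^2\rangle+\overline W_t\epsilon_t . \tag{9}
$$

**The cost of the delay.** We have $w_t-w_s=\sum_{\tau=s}^{t-1}(g_\tau-\nu_\tau)$. By (8) and $2|r_\tau r_{t,j}|\le r_\tau^2+r_{t,j}^2$,

$$
\begin{aligned}
\langle(w_t-w_s)r_{t,j}\rangle
&\le\sum_{\tau=s}^{t-1}\Big(\eta S_\tau+\eta\langle w_\tau r_{t,j}^2\rangle+2\langle\nu_\tau\rangle\Big)\\
&\le2\eta B\langle w_sr_{t,j}^2\rangle+\sum_{\tau=t-B}^{t-1}\big(\eta S_\tau+2\langle\nu_\tau\rangle\big).
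\end{aligned} \tag{10}
$$

Add (9) and (10), and average over $j$ with the weights $\kappa_j$:

$$
\langle w_tr_t\rangle\le\Big(2\eta B-\frac\theta{16}\Big)\mathcal E_t+\sum_{\tau=t-B}^{t-1}\big(\eta S_\tau+2\langle\nu_\tau\rangle\big)+\overline W_t\epsilon_t .
$$

**Summing over time.** By (8), $W_{t+1}-W_t\le\eta\langle w_tr_t\rangle+\eta^2S_t-\langle\nu_t\rangle$. Sum this over $1\le t\le T'$. Each index $\tau$ lies in at most $B$ windows, and $S_\tau\le2\mathcal E_\tau$. Thus

$$
W_{T'+1}-1\le\eta\Big(4\eta B+2\eta-\frac\theta{16}\Big)\sum_{t=1}^{T'}\mathcal E_t+(2\eta B-1)\sum_{t=1}^{T'}\langle\nu_t\rangle+\eta\sum_{t=1}^{T'}\overline W_t\epsilon_t .
$$

The first two terms are nonpositive, because $6\eta B=\theta/16$. The last term is nondecreasing in $T'$, so

$$
\overline W_{T'+1}\le1+\eta\sum_{t=1}^{T'}\overline W_t\epsilon_t .
$$

Induction gives $\overline W_{T'+1}\le\prod_{t\le T'}(1+\eta\epsilon_t)$, which proves (4).

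With the uniform prior and the default update, $W_{T'+1}\ge|\Phi|^{-1}\exp(\eta\,\mathrm{Reg}^\Phi_{T'})$. This gives (5). ∎

### C.2 Lemmas for Averaging and Extrapolation

**Lemma 4.** *The density $\kappa$ is $k$ times continuously differentiable and vanishes outside $(0,B)$. For every real $\tau$ and every $0\le j\le k$,*

$$
\sum_{s\in\mathbb Z}\kappa(\tau-s)=1,\qquad \sum_{s\in\mathbb Z}|\kappa^{(j)}(\tau-s)|\le(2/b)^j .
$$

*Proof.* For $m\ge2$, let $\beta_m$ be the continuous density of a sum of $m$ independent uniform variables on $[0,b]$. Since $b$ is an integer, this sum is uniform modulo one. Hence $\sum_s\beta_m(\tau-s)=1$ for all $\tau$.

For $m\ge3$, differentiating the convolution gives $\beta_m'(\tau)=(\beta_{m-1}(\tau)-\beta_{m-1}(\tau-b))/b$. So the $j$-th derivative of $\kappa=\beta_{k+2}$ is a linear combination of integer translates of $\beta_{k+2-j}$. Its coefficients have total absolute value $(2/b)^j$. ∎

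**Lemma 5.** *The coefficients in (7) satisfy $\sum_j|c_j|\le12$. For every $g\in C^k(\mathbb R)$ and every $t$,*

$$
\Big|g(t)-\sum_jc_jg(t-\lambda_j)\Big|\le k^{2k}\,\frac{\sup|g^{(k)}|}{k!}.
$$

*Proof.* The sum is the value at $t$ of the polynomial that interpolates $g$ at the $k$ points $t-\lambda_j$. The error bound is the Lagrange remainder formula, together with $\lambda_j\le k^2$.

For the coefficients, put $K=k-1$ and $P=\prod_{l=1}^K(1+l^{-2})\le\sinh(\pi)/\pi$. Then $|c_0|=P$. For $1\le j\le K$, with products over $0\le l\le K$,

$$
\prod_{l\ne j}(1+l^2)=\frac{(K!)^2P}{1+j^2},\qquad \prod_{l\ne j}|l^2-j^2|=\frac{(K-j)!\,(K+j)!}2\ge\frac{(K!)^2}2 .
$$

Hence $|c_j|\le2P/(1+j^2)$. Since $1+2\sum_{j\ge1}(1+j^2)^{-1}=\pi\coth\pi$, we conclude that $\sum_j|c_j|\le\cosh\pi<12$. ∎

### C.3 Proof of Lemma 2

If the past losses lie in $[0,1]$, Lemma 5 gives $\operatorname{osc}(\hat f_{i,t})\le12\le1/\theta$. Each $x_{i,t}$ is then a distribution, so the next losses also lie in $[0,1]$. By induction, $\theta\operatorname{osc}(\hat f_{i,t})\le1$ and $\delta_{i,t}\le13$ in every round.

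For the main claim, we fix the realized distributions $z_{i,s}$. We construct a smooth curve that stays close to the realized losses, and apply Lemma 5 to that curve.

**Extension to real time.** Put $z_{i,s}=z_{i,1}$ for $s\le0$ and $z_{i,s}=z_{i,T}$ for $s>T$. For real $\tau$, define

$$
y_i(\tau)=\sum_{s\in\mathbb Z}\kappa(\tau-s)z_{i,s}.
$$

By Lemma 4 this is a distribution, and $y_i(t)=y_{i,t}$ for $t\in[T]$.

Let $F=(F_i)_i$ be a family of curves, where each $F_i(\tau)$ is a bounded function on $\mathcal A_i$. Define a new family $\mathcal TF$ by

$$
\begin{aligned}
\hat F_i(\tau)&=\sum_jc_jF_i(\tau-\lambda_j),\\
X_i(\tau)&=y_i(\tau)\cdot\Big(1+\theta\big(\langle y_i(\tau),\hat F_i(\tau)\rangle-\hat F_i(\tau)\big)\Big),\\
(\mathcal TF)_i(\tau)&=\sum_{a_{-i}}\ell_i(\cdot,a_{-i})\prod_{l\ne i}X_l(\tau)(a_l).
\end{aligned} \tag{11}
$$

Here $\langle y,g\rangle=\sum_ay(a)g(a)$, and the product in the second line is pointwise. Let $F^0=0$ and $F^{h+1}=\mathcal TF^h$.

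The argument of the first paragraph shows that every $F^h$ takes values in $[0,1]$, and that the corresponding $X_i(\tau)$ are distributions. Only finitely many actions occur in the supports of the $z_{i,s}$. All these curves therefore lie in finite-dimensional spaces, and they are $C^k$ by Lemma 4.

**The curves have small derivatives.** Let $\rho=2k^2$. For a curve $G$, define

$$
\|G\|_*=\sum_{j=0}^k\frac{\rho^j}{j!}\sup_\tau\|G^{(j)}(\tau)\| ,
$$

using the $\ell_1$ norm for measures, the supremum norm for functions, and the absolute value for scalars. This norm is invariant under time shifts. By the Leibniz rule, if $Q$ is a multilinear map of norm at most one, then

$$
\|Q(G_1,\dots,G_m)\|_*\le\prod_l\|G_l\|_* .
$$

The products and the pairing in (11) are such maps. So is the last line of (11), because $|\ell_i|\le1$.

Lemma 4 gives $\|y_i\|_*\le e^{2\rho/b}=e^{1/(2n)}=:Y$, and $Y\le2$. Suppose that $\|F_i\|_*\le3$ for all $i$. Then $\|\hat F_i\|_*\le36$, and

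$$
\|X_i\|_*\le Y\big(1+36\theta(Y+1)\big)\le Y(1+108\theta)=Y\Big(1+\frac1{2n}\Big)\le e^{1/n}.
$$

Consequently $\|(\mathcal TF)_i\|_*\le e<3$. By induction, $\|F_i^h\|_*\le3$ for all $i$ and $h$. Applying Lemma 5 at each action gives

$$
\Big\|F_i^h(t)-\sum_jc_jF_i^h(t-\lambda_j)\Big\|_\infty\le3\,(k^2/\rho)^k=3\cdot2^{-k}. \tag{12}
$$

**The curves track the losses.** We claim that

$$
\|f_{i,t}-F_i^h(t)\|_\infty\le2^{-h}\qquad\text{for all } i \text{ and all integers } hk^2<t\le T. \tag{13}
$$

This is clear for $h=0$. Assume it for $h$, and let $(h+1)k^2<t\le T$. Then $t-\lambda_j>hk^2$ for every $j$. With $\hat F_l$ and $X_l$ formed from $F^h$, we get $\|\hat f_{l,t}-\hat F_l(t)\|_\infty\le12\cdot2^{-h}$. Both $x_{l,t}$ and $X_l(t)$ are tilts of the same $y_{l,t}$, so

$$
\|x_{l,t}-X_l(t)\|_1\le24\theta\cdot2^{-h}.
$$

The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. Hence $\|f_{i,t}-F_i^{h+1}(t)\|_\infty\le24n\theta\cdot2^{-h}\le2^{-h-1}$, which proves (13).

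Finally, take $h=k$ and $t>k^2(k+1)$. Then (13) applies at $t$ and at every $t-\lambda_j$. Together with (12), it gives

$$
\|f_{i,t}-\hat f_{i,t}\|_\infty\le(1+3+12)\,2^{-k}.
$$

The oscillation is at most twice this quantity. ∎

### C.4 Proof of Theorem 3

By Lemma 2, the hypotheses of Theorem 2 hold for every player. Since $4^k\ge T$,

$$
\sum_{t=1}^T\delta_{i,t}^2\le169k^2(k+1)+1024 . \tag{14}
$$

By (6), $1/\eta=96B/\theta=O(n^2k^3)$. Substituting these bounds and $\gamma=1/T$ into (5) gives $\mathrm{Reg}^{\Phi_i}_{T'}\le O(n^2k^3\ln|\Phi_i|)$, with $k=O(\log T)$. ∎

## D Omitted Details for Section 4

### D.1 Proof of Lemma 3

Put $\gamma=1/T$, and let $\tilde q$ be the sampling distribution. For $g:\mathcal A\to[0,1]$, write

$$
Pg(a)=\mathbb E_{\phi\sim q}\,g(\phi(a)),\qquad \tilde Pg(a)=\mathbb E_{\phi\sim\tilde q}\,g(\phi(a)),\qquad \Gamma(g)=\mathbb E_{a\sim z}[g(a)-Pg(a)] .
$$

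Then

$$
\Gamma(g)=\frac{g(a_0)-g(a_H)}H+\frac1H\sum_{h=0}^{H-1}\big(g(a_{h+1})-\tilde Pg(a_h)\big)+\frac1H\sum_{h=0}^{H-1}(\tilde P-P)g(a_h).
$$

The first and third terms are each at most $\gamma/4$ in absolute value. The second is an average of martingale differences, each with conditional range at most one. By the Azuma–Hoeffding inequality, it exceeds $\gamma/4$ in absolute value with probability at most $2e^{-H\gamma^2/8}$.

Take a union bound over the functions of the cover and their pairwise products, at most $2N^2$ functions in all. With probability at least $1-\zeta/(nT)$, each of them satisfies $|\Gamma(g)|\le3\gamma/4$.

Every function $\ell_i(\cdot,a_{-i})$, and every product of two such functions, is within $\gamma/8$ of one of these. Since $|\Gamma(g)-\Gamma(g')|\le2\|g-g'\|_\infty$, they all satisfy $|\Gamma|\le\gamma$. If $f$ has the form (3), then $f$ and $f^2$ are convex combinations of them. Linearity of $\Gamma$ completes the proof. ∎

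### D.2 Proof of Corollary 1

Under the average play, the gain of player $i$ from $\phi$ equals $\frac1T\sum_tr_{i,t}(\phi)$. The first claim follows from Theorem 3.

For the second claim, compute every $z_{i,t}$ by Lemma 3, with fresh randomness. Apply the lemma conditionally on the past, and take a union bound over players and rounds. With probability at least $1-\zeta$, every $z_{i,t}$ is $(1/T)$-stationary on every possible loss, including losses that later depend on it. Theorem 2 and Lemma 2 hold for each realization, so the proof of Theorem 3 applies on this event. Each $x_{i,t}$ has at most $TH$ atoms, which gives the stated running time. ∎

### D.3 Proof of Theorem 4

We use the following consequence of log-concave sampling [Lovász and Vempala, 2006]. Let $\mathcal K\subset\mathbb R^K$ be a convex body with a membership oracle and $\mathbb B(\varrho)\subseteq\mathcal K\subseteq\mathbb B(\Lambda)$. Let $g:\mathcal K\to[-G,G]$ be concave, with an evaluation oracle. Then one can sample within total variation $\epsilon$ of the density proportional to $e^g$ on $\mathcal K$, in time $\mathrm{poly}(K,G,\Lambda/\varrho,1/\epsilon)$.

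**The algorithm.** For every $M\in\mathbb B(\Lambda)$, define a self-map of $\mathcal A$ by

$$
\phi_M(a)=\begin{cases}M\psi(a)&\text{if } M\psi(a)\in\mathcal A,\\ a&\text{otherwise.}\end{cases}
$$

Run Algorithm 1 on this enlarged class, with $\pi$ uniform on $\mathbb B(\Lambda)$ and the parameters of Section 3.4. Let $\mathcal M_t$ be the set of $M\in\mathbb B(\Lambda)$ such that $M\psi(a)\in\mathcal A$ for every atom $a$ of $x_1,\dots,x_{t-1}$. Use the weights

$$
w_t(M)=\mathbf 1\{M\in\mathcal M_t\}\exp\Big(\eta\sum_{s<t}r_s(\phi_M)\Big).
$$

The sets $\mathcal M_t$ decrease and contain $\mathcal M\supseteq\mathbb B(\varrho)$, so these weights obey Line 4. Compute each $z_t$ by Lemma 3. We may start the trajectory at $a_0=0$, which belongs to $\mathcal A$ because $0\in\mathcal M$.

**Running time.** The set $\mathcal M_t$ is convex, and membership in it takes at most $TH$ calls to the oracle for $\mathcal A$. On $\mathcal M_t$, for every $s<t$,

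$$
r_s(\phi_M)=\mathbb E_{a\sim x_s}\big[f_s(a)-f_s(M\psi(a))\big].
$$

This is concave in $M$, because $f_s$ is convex. Thus $\ln w_t$ is concave on $\mathcal M_t$, bounded by $T$ in absolute value, and computable in polynomial time. The sampler above, with $K=dp$ and $\epsilon=1/(4T)$, supplies the draws required by Lemma 3.

**Regret.** As in Appendix D.2, all stationarity conditions hold with probability at least $1-\zeta$. On this event, (4) and (14) give $\eta^{-1}\ln W_{T+1}\le O(k^3)$.

Fix $M^\star\in\mathcal M$, and let $\mathcal N=(1-1/T)M^\star+\mathbb B(\varrho/T)$. Convexity of $\mathcal M$ gives $\mathcal N\subseteq\mathcal M$, so no matrix in $\mathcal N$ is ever discarded. Moreover, $\pi(\mathcal N)=(\varrho/(T\Lambda))^{dp}$. Since $f_t$ is convex with values in $[0,1]$, every $M\in\mathcal N$ satisfies

$$
f_t(M\psi(a))\le f_t(M^\star\psi(a))+1/T\qquad\text{for all } a .
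$$

Integrating $w_{T+1}$ over $\mathcal N$ therefore yields

$$
\ln W_{T+1}\ge\eta\Big(\sum_{t=1}^Tr_t(\phi_{M^\star})-1\Big)-dp\ln\frac{T\Lambda}\varrho .
$$

Rearranging and using $1/\eta=O(n^2k^3)$ proves the theorem. ∎

### D.4 Proof of Corollary 2

Assumption 1 holds with $N\le(48T)^{d+1}$.

For affine deviations, take $\psi(a)=(a,1)$ and $p=d+1$. If $a\mapsto Aa+v$ maps $\mathcal A$ into itself, evaluating it at $0$ and at opposite unit vectors gives $\|v\|_2\le R$ and $\|A\|_{\mathrm{op}}\le R$. So we may take $\Lambda=R\sqrt{d+1}$. We may take $\varrho=1/\sqrt{R^2+1}$, since every matrix of at most this norm maps $\psi(\mathcal A)$ into the unit ball. Theorem 4 now gives the stated bound for mixed strategies.

In a multilinear game, replacing each mixed strategy by its mean changes neither the observed losses nor the regret against an affine deviation. Each player can therefore play that mean.

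For degree $s$, let $\psi$ list the $p=\binom{d+s}s=O_s(d^s)$ monomials of degree at most $s$. Then $\|\psi(a)\|_2\le\sqrt p\,R^s$, so we may take $\varrho=1/(\sqrt p\,R^s)$. Each coefficient of a polynomial of degree at most $s$ is determined by its restriction to at most $s$ coordinates. By equivalence of norms on polynomials in that many variables, a polynomial bounded by $R$ on the unit ball has coefficients of size $O_s(R)$. Hence we may take $\Lambda=O_s(R\sqrt{dp})$, and Theorem 4 gives the second claim. ∎
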